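# The Memory Cost of Flexible Multi-Agent ADMM: Minimal Lifting for Asynchronous Splitting With Fixed Coefficients

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** Flexible versions of the alternating direction method of multipliers (ADMM) apply a fixed update whenever an agent becomes available. We ask how much memory such a method needs to solve every convex problem with a KKT point, as synchronous ADMM does. We consider all methods in which an activation consists of one proximal step and linear operations with fixed coefficients. We require convergence under every schedule with bounded gaps, and bounded iterates when agents drop out. For $K$ agents, the minimal total memory is exactly $K(K-1)$ vectors, compared with the known value $K-1$ for synchronous splitting. At least $K-1$ vectors must be held by the server, however much the agents store. A new ADMM with $K$ server vectors converges for every penalty, provided that each agent is active infinitely often. A server bound linear in $K$ persists when a gap bound of $2K-1$ is known in advance. Finally, consider a method with at most $K-2$ server vectors that converges in mean under every fixed sampling distribution. Arbitrarily small periodic changes of that distribution make its expected state diverge on a strongly convex quadratic problem.

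**INDEX TERMS** Distributed optimization, ADMM, asynchronous splitting, minimal lifting, lower bounds, flexibility.

## I. INTRODUCTION

Many problems in machine learning and signal processing minimize a sum of functions held by different agents. Consensus ADMM [2] suits them for two reasons. Its server stores a single vector, and it converges on convex problems for every penalty, with no smoothness assumption. Its drawback is that all agents must take part in every iteration.

Flexible ADMM removes this requirement by updating only the available agents. Hong, Luo and Razaviyayn [3] have analyzed it when each agent updates at least once in every $T$ iterations, and [4] has allowed bounded communication delays. Wu, Wang and Shi [1] have added variance reduction and quasi-Newton models, and have proposed the resulting scheme as a fault-tolerant basis for asynchronous parameter servers. These analyses cover nonconvex objectives, but they need Lipschitz gradients and a penalty that is large relative to the Lipschitz constants.

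For general convex objectives, other restrictions appear. In [5] and [6], the active agents are drawn independently from a fixed distribution. The delay-agnostic method of [7] also selects blocks at random. In [8], cyclic orders are handled with diminishing steps. Projective splitting [9] allows bounded gaps by computing its coefficients from the iterates, and [10] tunes its coefficients to known update periods. Convergence without any bound on the gaps is classical for maximum-norm contractions [11], and [12] has obtained it for smooth local functions by averaging stale iterates.

A separate line of work asks what splitting methods can exist at all. Ryu [13] has introduced frugal resolvent splittings, which use each proximal map once and otherwise perform fixed linear operations. Malitsky and Tam [14] have proved that, for $K$ maximal monotone operators, such a method must carry $K-1$ vectors between iterations, and that this number suffices. The number of vectors is called the *lifting*. Extensions and further constructions are given in [15] and [16]. In this theory, every operator is evaluated in every iteration, in a fixed order.

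These results leave open whether a better choice of coefficients could make flexible ADMM as general as synchronous ADMM while keeping its small memory. We show that no choice can, and we determine the memory that is required. Call a fixed-coefficient method *flexible* if, on every convex problem with a KKT point, it converges under all schedules with bounded gaps and stays bounded under all schedules. The results are the following.

- The minimal lifting of a flexible method is exactly $K(K-1)$. Its minimal server memory is $K-1$ or $K$. To our knowledge, these are the first memory lower bounds for splitting methods that are caused by asynchrony.
- We give a fixed-coefficient ADMM with $K$ server vectors and lifting $K^2$. It converges for every penalty whenever each agent is active infinitely often.
- A small server also fails under weaker requirements. Convergence for the known period $T=2K-1$ needs at least $(K-1)/2$ server vectors. Convergence in mean under independent sampling with slightly varying probabilities needs at least $K-1$.

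The lower bounds rest on one principle. On nearly degenerate problems, a splitting method behaves like a weakly damped oscillator. If the schedule can change the ratio of its dual speed to its primal speed, then it can drive the oscillator into resonance. This mechanism is familiar from switched systems [17]. We show that keeping the ratio constant takes a large memory.

## II. THE PROPOSED ALGORITHMS

Let $K\ge2$, and let $f_1,\dots,f_K$ be closed proper convex functions on $\mathbb R^d$. We consider

$$\min_{x\in\mathbb R^d}\ \sum_{k=1}^K f_k(x). \tag{1}$$

A regularizer can be treated as one more agent. A *KKT point* consists of $x^*$ and subgradients $q_k^*\in\partial f_k(x^*)$ with $\sum_kq_k^*=0$. The problem is *solvable* if it has such a point.

A *schedule* is an infinite sequence of agents. It has *gaps at most $T$* if every $T$ consecutive terms contain all agents. We activate one agent at a time, so the lower bounds also apply to methods that accept larger active sets in addition to single agents.

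With exact subproblems, flexible ADMM responds to agent $k$ by

$$x_k\leftarrow \operatorname{prox}_{f_k/\rho}(x_0-\lambda_k/\rho),\quad \lambda_k\leftarrow\lambda_k+\rho(x_k-x_0),\quad x_0\leftarrow\frac1K\sum_j(x_j+\lambda_j/\rho). \tag{2}$$

We first describe all methods of this kind, and then construct two flexible ones.

### A. FIXED-COEFFICIENT METHODS

A *fixed-coefficient method* consists of a finite-dimensional real vector space $\mathcal X$, steps $\gamma_k>0$, and linear maps $A_k:\mathcal X\to\mathcal X$, $B_k:\mathbb R\to\mathcal X$ and $C_k:\mathcal X\to\mathbb R$. These data may depend on $K$ and $k$, but not on the functions or on the past. In dimension $d$, the state is $X\in\mathcal X^d$, and the linear maps act on each coordinate. Activating agent $k$ performs

$$x_k=\operatorname{prox}_{\gamma_kf_k}(C_kX),\qquad q_k=\frac{C_kX-x_k}{\gamma_k},\qquad X\leftarrow A_kX+B_kq_k. \tag{3}$$

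Thus $q_k\in\partial f_k(x_k)$. The *lifting*, or total memory, is $n=\dim\mathcal X$.

The method has *server memory $m$* if $\mathcal X$ is a subspace of $\mathbb R^m\times\mathbb R^{n_1}\times\dots\times\mathbb R^{n_K}$, and activation $k$ reads and changes only the server block $\mathbb R^m$ and the private block $\mathbb R^{n_k}$. The sizes $n_k$ are arbitrary. Using a subspace allows relations that hold initially and are then maintained. For example, the server in (2) can maintain its average incrementally, so (2) has $m=1$.

An *equilibrium* is a state that is fixed by every activation and whose outputs $(x_k,q_k)$ form a KKT point. The method is *flexible* if, for every solvable problem and every initial state:

- **(C)** the state converges to an equilibrium under every schedule with gaps at most $T$, for every finite $T$;
- **(B)** the state is bounded under every schedule, including schedules in which some agents drop out.

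### B. ANCHORED ADMM

For $u\in(\mathbb R^d)^K$, put $x_k=\operatorname{prox}_{f_k/\rho}(u_k)$ and define

$$R(u)_k=x_k-\frac1K\sum_j(2x_j-u_j),\qquad \Psi_k(u)=u-e_kx_k+\frac1K\mathbf 1\,(2x_k-u_k). \tag{4}$$

Here $e_kx$ has $x$ in block $k$ and zeros elsewhere, and $\mathbf 1x$ has $x$ in every block. Synchronous ADMM is the iteration $u\leftarrow u-R(u)$. The zeros of $R$ are exactly the points $u_k^*=x^*+q_k^*/\rho$ obtained from KKT points.

The map $\Psi_k$ uses only $f_k$, and $\frac1K\sum_k\Psi_k(u)=u-R(u)/K$. We let the server average the latest values of these maps.

**Algorithm 1** Anchored ADMM

> **Input:** $\rho>0$ and arbitrary $a_1,\dots,a_K\in(\mathbb R^d)^K$. Agent $k$ stores $a_k$, and the server stores $u=\frac1K\sum_ka_k$.
>
> **Whenever** agent $k$ is active:
> 1. Compute $a_k^+=\Psi_k(u)$.
> 2. Set $u\leftarrow u+(a_k^+-a_k)/K$ and $a_k\leftarrow a_k^+$.

This method has $m=K$ and $n=K^2$. The averaging of stale iterates is borrowed from [12]. Here it is applied to the whole vector $u$, so an absent agent slows the primal variable and all multipliers by the same factor.

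### C. RING SPLITTING

Let $\beta_1,\dots,\beta_K\in\mathbb R^{K-1}$ be the unit vertices of a regular simplex centered at the origin. Up to scaling, their only linear relation is $\sum_k\beta_k=0$. For $\xi\in(\mathbb R^d)^{K-1}$, define

$$T_k(\xi)=\xi-2\beta_k\operatorname{prox}_{f_k/\rho}(\beta_k^\top\xi). \tag{5}$$

The composition of these maps is a reflected relative of the synchronous splittings in [14] and [16]. We store each of its intermediate states.

**Algorithm 2** Ring splitting

> **Input:** $\rho>0$ and arbitrary $\xi_1,\dots,\xi_K\in(\mathbb R^d)^{K-1}$, stored at the server. Write $\xi_0=\xi_K$.
>
> **Whenever** agent $k$ is active, set $\xi_k\leftarrow\frac12\big(\xi_k+T_k(\xi_{k-1})\big)$.

This method has $n=K(K-1)$.

*Remark:* Both algorithms transmit on the order of $K$ vectors per activation. Their purpose is to show what fixed coefficients can achieve. We do not claim that they are faster than waiting for all agents.

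## III. CONVERGENCE ANALYSIS

We start with Algorithm 1. The first lemma compares the server state with the states that the agents last read.

**Lemma 1:** Every state of Algorithm 1 can be written uniquely as $a_k=\Psi_k(u^{(k)})$. Put

$$\hat u=(u^{(k)}_k)_{k},\qquad g=\|R(\hat u)\|/\sqrt K,\qquad D^2=\frac1K\sum_k\|u-u^{(k)}\|^2.$$

If $R(u^*)=0$, then

$$\|u-u^*\|^2+2g^2-2gD+D^2+\frac{2\theta}{K}\|\hat u-u^*\|^2\le\frac1K\sum_k\|u^{(k)}-u^*\|^2 \tag{6}$$

holds with $\theta=0$. If every $f_k$ is $\mu$-strongly convex and $L$-smooth, and $\rho=\sqrt{\mu L}$, it holds with $\theta=1/(4\sqrt\kappa)$, where $\kappa=L/\mu$.

*Proof:* Appendix A.

**Theorem 1:** For every $\rho>0$, Algorithms 1 and 2 are flexible. On solvable problems, Algorithm 1 also converges to an equilibrium whenever every agent is active infinitely often. In the strongly convex setting of Lemma 1, the quantity $\max_k\|u^{(k)}-u^*\|^2$ is divided by at least $1+1/(4K\sqrt\kappa)$ over every interval in which all agents are active.

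*Proof:* Appendix B.

We now turn to lower bounds for an arbitrary method (3). A *stage* $\pi$ is one of two things:

- a finite word that contains every agent;
- a probability vector $p$ with positive entries, representing one random activation.

We call $\pi$ *simple* if it is a probability vector or the word $(1,\dots,K)$.

Suppose that the proximal maps are affine. We write $\Phi_\pi$ for the composition of the activations in a word, or for their $p$-weighted average. In the second case, $\Phi_p$ propagates the expected state under independent sampling.

A *scalar quadratic problem* has $d=1$, and each $f_k$ is either a convex polynomial of degree at most two or the indicator function of a point. We use two properties.

- A stage is *regular* if, on every solvable scalar quadratic problem, the iterates of $\Phi_\pi$ converge to an equilibrium from every state.
- A family of stages is *stable* if $\Phi_{\pi'}^{\ell'}\Phi_\pi^\ell$ has spectral radius at most one for all members $\pi,\pi'$, all $\ell,\ell'\ge1$, and all positive definite quadratic forms $f_k$ in dimension $d\le3$.

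Two scalar problems measure the speeds of a method. For $f_k(x)=q_kx$, write $\Phi_\pi X=FX+Gq$. When $f_k$ is the indicator of $\{y_k\}$, write $\Phi_\pi X=\hat FX+\hat Gy$. Let $E$ and $\hat E$ be the spaces of equilibria for $q=0$ and $y=0$, respectively. They do not depend on $\pi$.

A state $X\in E$ has a common output $x(X)\in\mathbb R$. A state $X\in\hat E$ has outputs $q(X)=(C_kX/\gamma_k)_k$, which lie in

$$H=\{c\in\mathbb R^K:\ \mathbf 1^\top c=0\}.$$

If $\pi$ is regular, then $F^\ell$ and $\hat F^\ell$ converge to projections $\Pi$ onto $E$ and $\hat\Pi$ onto $\hat E$.

**Lemma 2:** For a regular stage $\pi$, there are a number $\alpha_\pi$ and a $K\times K$ matrix $M_\pi$ such that

$$x(\Pi Gq)=-\alpha_\pi\mathbf 1^\top q,\qquad q(\hat\Pi\hat Gy)=-M_\pi y. \tag{7}$$

They satisfy $M_\pi\mathbf 1=0$ and $\mathbf 1^\top M_\pi=0$. If $\pi$ is simple, then $\alpha_\pi\ne0$ and $\ker M_\pi=\mathbb R\mathbf 1$.

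*Proof:* Appendix C.

Thus $\alpha_\pi$ is the speed at which the primal variable responds to unbalanced gradients. Likewise, $M_\pi$ is the speed at which the multipliers respond to disagreement. Nearly parallel constraints couple these two motions.

**Lemma 3:** Let $\pi,\pi'$ be regular, with $\pi$ simple. Let $U\in\mathbb R^{K\times r}$, where $r\in\{1,2\}$, have independent columns in $H$. Define

$$N_\pi=\begin{pmatrix}0&\alpha_\pi I_r\\-U^\top M_\pi U&0\end{pmatrix},$$

and define $N_{\pi'}$ in the same way. If $e^{t'N_{\pi'}}e^{tN_\pi}$ has spectral radius greater than one for some $t,t'>0$, then $\{\pi,\pi'\}$ is not stable.

*Proof:* Appendix D.

The next lemma is the central one. It says that stability fixes the ratio of the two speeds.

**Lemma 4:** Consider a stable family of regular stages that contains a simple stage. There is a symmetric positive semidefinite matrix $S$, with $\ker S=\mathbb R\mathbf 1$, such that every member satisfies

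$$c^\top M_\pi c=\alpha_\pi\,c^\top Sc\qquad\text{for all }c\in H. \tag{8}$$

Every simple member satisfies $M_\pi=\alpha_\pi S$.

*Proof:* Appendix E.

Flexibility is a deterministic property, but it lets us apply Lemma 4 to random stages.

**Lemma 5:** For a flexible method, the positive probability vectors form a stable family of regular stages. Moreover, there is a constant $C$ such that $\|M_pe_j\|\le Cp_j$ for all $p$ and $j$.

*Proof:* Appendix F.

Finally, the server limits how strongly one agent's activity can affect the others. For a positive vector $\nu=\tau p$, put $M_\nu=\tau M_p$ and $\alpha_\nu=\tau\alpha_p$. For $0\le j\le K$, let $w_j$ be the word $(1,\dots,K,1,\dots,j)$.

**Lemma 6:** Suppose that the server memory is $m$ and that the stages below are regular.

1. If $\nu$ and $\nu'$ differ in only one coordinate, then $\operatorname{rank}(M_\nu-M_{\nu'})\le m$.
2. For $1\le j\le K$, $\operatorname{rank}(M_{w_j}-M_{w_{j-1}})\le2m$.

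*Proof:* Appendix G.

These lemmas give the main result.

**Theorem 2:** Every flexible fixed-coefficient method for $K\ge2$ agents satisfies

$$n\ge K(K-1),\qquad m\ge K-1.$$

Consequently, the minimal lifting is exactly $K(K-1)$, and the minimal server memory is $K-1$ or $K$.

*Proof:* Appendix H.

A linear server bound needs neither condition (B) nor convergence for every $T$.

**Theorem 3:** Consider a fixed-coefficient method with server memory $m$.

1. Suppose that it converges to an equilibrium on every solvable problem, from every state, under every periodic schedule with gaps at most $2K-1$. Then $m\ge(K-1)/2$.
2. Let $\mathcal O$ be a nonempty relatively open set of positive probability vectors, all of them regular. Suppose that $m\le K-2$. Then there are $p,p'\in\mathcal O$, integers $\ell,\ell'\ge1$, and positive definite quadratic forms $f_k$ in dimension at most three with the following property. If agents are drawn independently, alternating $\ell$ draws from $p$ with $\ell'$ draws from $p'$, then the expected state grows exponentially from almost every initial state.

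*Proof:* Appendix I.

## IV. EXAMPLES AND SCOPE

### A. THE EFFECT OF VARYING AVAILABILITY

We apply the analysis to the usual flexible ADMM (2). Put $u_k=x_k-\lambda_k/\rho$. On a scalar quadratic problem, the mean update is

$$u\leftarrow u-\operatorname{diag}(p)R(u),$$

up to a geometrically decaying error from the initial $x_k$. In the norm with weights $1/p_k$, the error-free update reduces the squared distance to any zero of $R$ by at least $\|R(u)\|^2$. This follows from (A1) below. Hence every positive $p$ is regular.

To find the speeds, we solve $\Phi_pX=X+Z$ with $Z$ in $E$ or $\hat E$.

For $f_k=q_kx$, we get $\lambda_k=-q_k$, and all the increments $p_k(x_0-x_k)$ equal $x(Z)$. In addition, $x_0-\frac1K\sum_kx_k=-\mathbf 1^\top q/(K\rho)$. For the indicators of $\{y_k\}$, the multiplier increments $\rho p_k(y_k-x_0)$ must sum to zero. Therefore

$$\alpha_p=\frac1{\rho\sum_k1/p_k},\qquad M_p=\rho\big(\operatorname{diag}(p)-pp^\top\big).$$

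Take $K=3$ and $U=c=(1,-1,0)^\top$, and put $\omega_p^2=c^\top M_pc/\alpha_p$. For $p=(\frac13,\frac13,\frac13)$ and $p'=(\frac14,\frac14,\frac12)$, we obtain $\omega_p^2=6\rho^2$ and $\omega_{p'}^2=5\rho^2$. Running each oscillator for a quarter of its period gives

$$e^{t'N_{p'}}e^{tN_p}=-\operatorname{diag}\big(\sqrt{6/5},\sqrt{5/6}\big).$$

The corresponding problem in Appendix D asks for the intersection of the three lines $y=\varepsilon v$, $y=-\varepsilon v$ and $y=0$. For small $\varepsilon$, the expected state of (2) diverges on this problem, although every agent is always drawn with probability at least $1/4$.

### B. THE ROLE OF THE ASSUMPTIONS

Fixed coefficients are essential. A server that remembers whose turn it is, and ignores all other agents, can simulate synchronous ADMM. The methods in [8]–[10] also let their coefficients depend on time, on the iterates or on the schedule.

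The coefficients must also be chosen before the problem. Our results therefore do not conflict with [1], [3] or [4], where the penalty depends on a known smoothness bound.

The lower bounds use only quadratic functions and affine constraints. The convergence proofs, apart from the rate, use only nonexpansiveness of reflected resolvents. The same memory bounds thus hold for maximal monotone operators, which is the setting of [13] and [14].

## V. CONCLUSION

For fixed-coefficient methods with one proximal step per activation, conditions (B) and (C) raise the minimal lifting from $K-1$ to $K(K-1)$. They also force the server to store at least $K-1$ vectors, and anchored ADMM comes within one vector of this bound. A general-purpose flexible ADMM with a small server must therefore use something outside this class, such as counters, adaptive coefficients or knowledge of the problem.

We have not decided between $K-1$ and $K$ for the server memory. If (C) is strengthened to all schedules that activate every agent infinitely often, our bounds place the minimal lifting between $K(K-1)$ and $K^2$.

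## APPENDIX

### A. PROOF OF LEMMA 1

Block $k$ of $\Psi_k(u)$ equals

$$\frac{K-1}{K}\Big(u_k-\frac{K-2}{K-1}\operatorname{prox}_{f_k/\rho}(u_k)\Big).$$

The identity minus a strict contraction is bijective, so this block determines $u_k$. The other blocks of $u$ are then determined by (4). Hence $\Psi_k$ is bijective.

The map $I-2R$ is the composition of the blockwise reflections $2\operatorname{prox}_{f_k/\rho}-I$ with the orthogonal reflection in the consensus subspace. It is therefore $\delta$-Lipschitz with $\delta=1$. In the strongly convex setting, the reflections have Lipschitz constant $\delta=(\sqrt\kappa-1)/(\sqrt\kappa+1)$ [18]. In both cases $(1-\delta^2)/4\ge\theta$. Expanding $\|\hat u-u^*-2R(\hat u)\|^2\le\delta^2\|\hat u-u^*\|^2$ gives

$$\langle R(\hat u),\hat u-u^*\rangle\ge\|R(\hat u)\|^2+\theta\|\hat u-u^*\|^2. \tag{A1}$$

By (4), $u=\frac1K\sum_ku^{(k)}-R(\hat u)/K$. Therefore

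$$\frac1K\sum_k\|u^{(k)}-u^*\|^2=\|u-u^*\|^2+D^2+\frac2K\langle R(\hat u),u-u^*\rangle.$$

Also, $\|u-\hat u\|^2\le KD^2$. Split $u-u^*=(\hat u-u^*)+(u-\hat u)$, and apply (A1) and the Cauchy–Schwarz inequality. This proves (6). ∎

### B. PROOF OF THEOREM 1

*Algorithm 1.* Fix a zero $u^*$ of $R$, and let $V=\max_k\|u^{(k)}-u^*\|^2$. Since $2g^2-2gD+D^2\ge(g^2+D^2)/3$, inequality (6) gives

$$\|u-u^*\|^2+(g^2+D^2)/3\le V. \tag{B1}$$

An activation replaces one $u^{(k)}$ by $u$. Thus $V$ is nonincreasing, which proves (B).

Suppose that every agent is active infinitely often, and let $V_\infty=\lim V$. Each $u^{(k)}$ is eventually a server state from an arbitrarily late time. Hence $\limsup\|u-u^*\|^2=V_\infty$.

By (B1), there is a subsequence along which $g\to0$, $D\to0$, and $u$ converges to some $\bar u$. Along it, $\hat u$ and all $u^{(k)}$ converge to $\bar u$, so $R(\bar u)=0$. The monotonicity of $V$ with $u^*=\bar u$ now gives convergence of the whole sequence. Its limit $a_k=\Psi_k(\bar u)$ is an equilibrium.

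For the rate, use $2g^2-2gD+D^2\ge D^2/2$ and

$$\frac{2\theta}K\|\hat u-u^*\|^2\ge\frac\theta K\|u-u^*\|^2-2\theta D^2.$$

Since $\theta\le1/4$, inequality (6) yields $(1+\theta/K)\|u-u^*\|^2\le V$. The claimed reduction follows once every $u^{(k)}$ has been replaced.

*Algorithm 2.* The map $T_k$ acts as $I-2\operatorname{prox}_{f_k/\rho}$ along $\beta_k$ and as the identity on the orthogonal complement. It is therefore nonexpansive.

At a common fixed point of the activations, $\xi_k=\xi_{k-1}-2\beta_kx_k$ for every $k$. Summing gives $\sum_k\beta_kx_k=0$, so all $x_k$ equal some $x$. Moreover,

$$\beta_k^\top\xi_0=q_k/\rho+\Big(1+2\sum_{j<k}\beta_k^\top\beta_j\Big)x. \tag{B2}$$

The coefficients of $x$ sum to $\|\sum_k\beta_k\|^2=0$, so $\sum_kq_k=0$. Thus every common fixed point is an equilibrium.

Conversely, at a KKT point the right sides of (B2) sum to zero. Hence (B2) has a solution $\xi_0$, which defines a common fixed point $\xi^*$. The quantity $W=\max_k\|\xi_k-\xi_k^*\|$ is nonincreasing, and (B) follows.

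For (C), we use a compactness argument of the kind in [19]. Suppose that the gaps are at most $T$. Choose times tending to infinity along which the state converges and the remaining schedule converges term by term. The limiting trajectory has gaps at most $T$, and $W$ is constant on it. Each of its states is a cluster point of the original trajectory.

On the limiting trajectory, an index with $\|\xi_k-\xi_k^*\|<W$ keeps this property. The nonempty set of indices attaining $W$ is therefore eventually constant. After that time, activating an index $k$ in this set forces $\|\xi_{k-1}-\xi_{k-1}^*\|=W$. By strict convexity of the Euclidean ball, it also forces $\xi_k=T_k(\xi_{k-1})$.

The set consequently contains every index, and the state is a common fixed point. Taking this cluster point as $\xi^*$ gives $W\to0$ on the original trajectory. ∎

### C. PROOF OF LEMMA 2

If $\mathbf 1^\top q=0$, the problem $f_k=q_kx$ is solvable. Then $\Pi\Phi_\pi^\ell X=\Pi X+\ell\,\Pi Gq$ converges, so $\Pi Gq=0$. The functional $q\mapsto x(\Pi Gq)$ thus vanishes on $H$, which defines $\alpha_\pi$.

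The same argument with $y=\mathbf 1$ gives $M_\pi\mathbf 1=0$. Since $q(\hat E)\subseteq H$, we also have $\mathbf 1^\top M_\pi=0$.

Call $Z$ *null* if $A_kZ=Z$ and $C_kZ=0$ for all $k$. On every problem, adding a null vector commutes with the activations and changes no output.

Let $\pi$ be simple, and suppose that $M_\pi y=0$. Then $Z=\hat\Pi\hat Gy$ is an equilibrium with zero outputs, so it is null. Since $I-\hat F$ is invertible on $\ker\hat\Pi$, there is an $X$ with $\hat FX+\hat Gy=X+Z$.

Because $\pi$ is simple, evaluating $\Phi_\pi X$ involves exactly one output $(y_k,\bar q_k)$ for each agent. Replace the indicator functions by

$$f_k(x)=\tfrac12(x-y_k)^2+\bar q_k(x-y_k).$$

This problem is solvable, and it produces the same outputs at the same inputs. Hence $\Phi_\pi^\ell X=X+\ell Z$. Regularity forces $Z=0$ and makes $X$ an equilibrium. Thus $y\in\mathbb R\mathbf 1$.

If $\alpha_\pi=0$, repeat this argument with $q=\mathbf 1$ and $Z=\Pi G\mathbf 1$. It produces an equilibrium with $q_k=1$ for all $k$, which contradicts the KKT condition. ∎

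### D. PROOF OF LEMMA 3

Let $U_k$ be row $k$ of $U$, and let $f_k$ be the indicator of

$$\{(v,y)\in\mathbb R^r\times\mathbb R:\ y=\varepsilon U_kv\}.$$

Its proximal map is an orthogonal projection that depends analytically on $\varepsilon$. Every output point $(v,y)$ and subgradient $(q^v,q^y)$ satisfy

$$y=\varepsilon U_kv,\qquad q^v=-\varepsilon U_k^\top q^y. \tag{D1}$$

Write the stage map as $\Phi(\varepsilon)=\Phi_0+\varepsilon\Phi_1+O(\varepsilon^2)$. The map $\Phi_0$ acts as $F$ on the first $r$ coordinates and as $\hat F$ on the last. Its powers converge to a projection $P$ onto $\mathcal E=E^r\times\hat E$.

Relative to $\mathcal E\oplus\ker P$, we have $\Phi_0=\operatorname{diag}(I,J)$, where $J$ has spectral radius less than one. Spectral projections for separated groups of eigenvalues depend analytically on $\varepsilon$ [20, Ch. II]. A change of basis $I+O(\varepsilon)$ therefore brings $\Phi(\varepsilon)$ to the form

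$$\operatorname{diag}\big(I+\varepsilon P\Phi_1|_{\mathcal E}+O(\varepsilon^2),\ J+O(\varepsilon)\big).$$

For every $t>0$, it follows that

$$\Phi(\varepsilon)^{\lfloor t/\varepsilon\rfloor}\longrightarrow e^{tP\Phi_1P}P\qquad\text{as }\varepsilon\downarrow0. \tag{D2}$$

We next compute $P\Phi_1$ on $\mathcal E$. Take $X\in\mathcal E$, with common output $v\in\mathbb R^r$ in the first $r$ coordinates and subgradients $q\in H$ in the last. Every activation fixes $X$ when $\varepsilon=0$, so all states within the stage equal $X+O(\varepsilon)$.

By (D1), up to $O(\varepsilon^2)$, the first $r$ coordinates evolve with prescribed subgradients $-\varepsilon U_k^\top q_k$. The last coordinate evolves with prescribed points $\varepsilon U_kv$. By (7), the outputs of $P\Phi(\varepsilon)X$ are therefore

$$v+\varepsilon\alpha_\pi U^\top q+O(\varepsilon^2),\qquad q-\varepsilon M_\pi Uv+O(\varepsilon^2).$$

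With $\Theta X=(v,U^\top q)$, this says that $\Theta P\Phi_1=N_\pi\Theta$ on $\mathcal E$. The same holds for $\pi'$, with the same $\mathcal E$ and $\Theta$. By Lemma 2 for the simple stage $\pi$, the map $\Theta$ is onto $\mathbb R^{2r}$.

Put $\ell=\lfloor t/\varepsilon\rfloor$ and $\ell'=\lfloor t'/\varepsilon\rfloor$. By (D2), the product $\Phi_{\pi'}^{\ell'}\Phi_\pi^\ell$ converges to a map whose spectrum contains that of $e^{t'N_{\pi'}}e^{tN_\pi}$. Its spectral radius thus exceeds one for some $\varepsilon>0$.

Fix this $\varepsilon$. Replace each indicator by $\frac\Lambda2\operatorname{dist}^2+\frac1{2\Lambda}\|\cdot\|^2$, where the distance is to the same subspace. These are positive definite quadratic forms, and their proximal maps tend to the projections as $\Lambda\to\infty$. The spectral radius still exceeds one for large $\Lambda$. ∎

### E. PROOF OF LEMMA 4

Let $\pi$ be a simple member, and write $\alpha=\alpha_\pi$ and $M=M_\pi$.

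*Positivity.* Suppose that $\alpha c^\top Mc<0$ for some $c\in H$. With $U=c$, the matrix $N_\pi$ has a positive eigenvalue. Lemma 3 with $\pi'=\pi$ then contradicts stability.

*Symmetry.* Suppose that $M$ is not symmetric. Since $M\mathbf 1=M^\top\mathbf 1=0$, there is a matrix $U$ with two independent columns in $H$ such that

$$Q=\alpha U^\top MU=Q_s+\begin{pmatrix}0&b\\-b&0\end{pmatrix},\qquad Q_s\succeq0,\quad b\ne0.$$

Here $\det Q=\det Q_s+b^2$. Multiplying $U$ on the right by a matrix of determinant one preserves $b$ and $\det Q_s$. A rotation followed by a scaling $\operatorname{diag}(\tau,1/\tau)$ makes $\operatorname{tr}Q$ arbitrarily close to $2\sqrt{\det Q_s}$.

We can therefore arrange that $(\operatorname{tr}Q)^2<4\det Q$. Then $Q$ has a nonreal eigenvalue $\zeta$, and $N_\pi$ has the eigenvalues $\pm\sqrt{-\zeta}$. One of them has positive real part, which again contradicts stability.

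By Lemma 2, $S=M/\alpha$ is thus symmetric and positive semidefinite, with kernel $\mathbb R\mathbf 1$.

*Independence of the stage.* Let $\pi'$ be any member. Take $U=c\in H\setminus\{0\}$ and $\omega=\sqrt{c^\top Sc}>0$. After multiplying the first coordinate by $\omega$, we have

$$N_\pi=\alpha\omega\begin{pmatrix}0&1\\-1&0\end{pmatrix},\qquad N_{\pi'}=\begin{pmatrix}0&\alpha_{\pi'}\omega\\-c^\top M_{\pi'}c/\omega&0\end{pmatrix}.$$

The matrices $e^{tN_\pi}$ with $t>0$ include every rotation. The matrix $e^{t'N_{\pi'}}$ has determinant one. By polar decomposition, its product with a suitable rotation is symmetric positive definite with determinant one.

By Lemma 3, this product has spectral radius at most one, so it is the identity. Hence $e^{t'N_{\pi'}}$ is a rotation for every $t'>0$, and $N_{\pi'}$ is skew-symmetric. This is (8).

If $\pi'$ is simple, then $M_{\pi'}$ is also symmetric, and (8) gives $M_{\pi'}=\alpha_{\pi'}S$. ∎

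### F. PROOF OF LEMMA 5

Fix a solvable problem with affine proximal maps. By (C), it has an equilibrium, and every common fixed point of the activations is an equilibrium. Translate one equilibrium to the origin, so that the activations become linear.

We first show that their products $W$ are uniformly bounded, by a standard argument (cf. [21]). The set

$$\mathcal U=\{X:\ \sup_W\|WX\|<\infty\}$$

is an invariant subspace, and the products are uniformly bounded on it.

Suppose that $X\notin\mathcal U$. Then the states $WX$ that lie outside $\mathcal U$ are unbounded. Otherwise, the states at which trajectories from $X$ first enter $\mathcal U$ would also be bounded, and we would have $X\in\mathcal U$. We can thus move repeatedly to larger and larger states outside $\mathcal U$, which contradicts (B).

It follows that $\|X\|_*=\sup_W\|WX\|$, with the empty product included, is a norm in which all activations are nonexpansive. Their convex combinations are nonexpansive too, which proves stability.

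Now pass to the quotient by the space of equilibria. By (C), some power of the word $(1,\dots,K)$, say the $\ell$th, has norm less than one there. This word has positive weight in the expansion of $\Phi_p^{K\ell}$. Hence $\Phi_p$ has spectral radius less than one on the quotient. Since it fixes the equilibria, its powers converge to a projection onto them, of norm at most one. This proves regularity.

For the indicator problem, activation $k$ is $X\mapsto\hat A_kX+\hat B_ky_k$, where

$$\hat A_k=A_k+B_kC_k/\gamma_k,\qquad \hat B_k=-B_k/\gamma_k.$$

Thus $M_pe_j=-p_j\,q(\hat\Pi\hat B_j)$. The bound follows because $\|\hat\Pi\|_*\le1$ for every $p$. ∎

### G. PROOF OF LEMMA 6

The rows of each $M_\pi$ sum to zero. It therefore suffices to bound the rank after deleting one row.

*Part 1.* Define

$$\mathcal L(\nu)=\sum_k\nu_k(I-\hat A_k),\qquad \mathcal B(\nu)y=\sum_k\nu_k\hat B_ky_k. \tag{G1}$$

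For $s>0$, let $X=(sI+\mathcal L(\nu))^{-1}\mathcal B(\nu)y$. By regularity, $sX\to\hat\Pi\mathcal B(\nu)y$ as $s\downarrow0$. Hence

$$s\,C_kX/\gamma_k\longrightarrow-(M_\nu y)_k.$$

Let $\nu'$ differ from $\nu$ only in coordinate $j$, and define $X'$ in the same way.

For $k\ne j$, only activation $k$ changes the private block $a_k$. The corresponding block of the equation for $X$ has the form

$$(sI+\Gamma_k)a_k=\Gamma_k'\sigma+\Gamma_k''y_k,$$

where $\sigma$ is the server block. The three matrices are the same for $\nu$ and $\nu'$. For all but finitely many $s$, the difference $a_k-a_k'$ is therefore a linear function of $\sigma-\sigma'\in\mathbb R^m$.

Since $C_k$ reads only $(\sigma,a_k)$, the map $y\mapsto(C_k(X-X')/\gamma_k)_{k\ne j}$ has rank at most $m$. Multiplying by $s$ and taking the limit preserves this bound.

*Part 2.* For either word and $z>1$, let $X=(zI-\hat F)^{-1}\hat Gy$. Running the word from $X$ ends at $zX$, and $(z-1)X\to\hat\Pi\hat Gy$ as $z\downarrow1$.

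Let $\sigma$ be the initial server block, and let $\sigma_1$ be the server block just after the first activation of $j$. Let $a$ collect the initial private blocks of all agents other than $j$.

The two words differ only by a final activation of $j$, which does not affect these private blocks. Hence

$$za=\Gamma a+\Gamma_0\sigma+\Gamma_1\sigma_1+\Gamma_2y,$$

with the same matrices for both words. For all but finitely many $z$, the difference of $(\sigma,a)$ between the two words is a linear function of the difference of $(\sigma,\sigma_1)\in\mathbb R^{2m}$. We conclude as in Part 1. ∎

### H. PROOF OF THEOREM 2

By Lemmas 2, 4 and 5, every positive $p$ satisfies $M_p=\alpha_pS$ and $\alpha_p\ne0$.

*Server memory.* Suppose that $m\le K-2$. If $\nu$ and $\nu'$ differ in one coordinate, Lemma 6 gives

$$\operatorname{rank}\big((\alpha_\nu-\alpha_{\nu'})S\big)\le K-2.$$

Since $S$ has rank $K-1$, we get $\alpha_\nu=\alpha_{\nu'}$. Thus $\alpha_\nu$ is constant on every open box of positive vectors. This is impossible for a nonzero function that is homogeneous of degree one.

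*Lifting.* Passing to the quotient of $\mathcal X$ by its null vectors, defined in Appendix C, preserves the outputs and conditions (B) and (C). Repeating this if necessary, we may assume that zero is the only null vector.

The map $q:\hat E\to H$ is then injective. It is surjective because $M_p$ has rank $K-1$. Let $\iota:H\to\hat E$ be its inverse.

Fix a complement $\mathcal Y$ of $\hat E$ in $\mathcal X$. Using (G1), define two maps from the $n$-dimensional space $\mathcal Y\times H$ to $\mathcal X$:

$$P_p(X,y)=\mathcal L(p)X+\mathcal B(p)y,\qquad Q_p(X,h)=\mathcal L(p)X-\iota h.$$

The map $\mathcal L(p)=I-\hat F$ sends $\mathcal Y$ bijectively onto $\ker\hat\Pi$, so $Q_p$ is invertible. By (7), $\hat\Pi\mathcal B(p)y=-\iota M_py$. Therefore

$$Q_p^{-1}P_p=\begin{pmatrix}I&*\\0&M_p|_H\end{pmatrix}.$$

In fixed bases, this gives

$$\det P_p=\det Q_p\cdot\alpha_p^{K-1}\det(S|_H)\ne0. \tag{H1}$$

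The entries of $P_p$ are linear forms in $p$. Hence $\det P_p$ is a nonzero homogeneous polynomial of degree $n$.

Since $Se_j\ne0$, Lemma 5 implies $|\alpha_p|\le C'p_j$ for every $j$. Also, $\det Q_p$ is bounded on the simplex. By (H1),

$$|\det P_p|\le C''p_j^{K-1}\qquad\text{for all positive probability vectors }p. \tag{H2}$$

Write $\det P_p=p_j^a\varphi(p)$, where $p_j$ does not divide $\varphi$. By homogeneity, $\varphi$ is nonzero at some point of the face $p_j=0$ of the simplex. Approaching this point in (H2) shows that $a\ge K-1$.

It follows that $(p_1p_2\cdots p_K)^{K-1}$ divides $\det P_p$. Comparing degrees gives $n\ge K(K-1)$. The upper bounds come from Theorem 1. ∎

### I. PROOF OF THEOREM 3

*Part 1.* Every concatenation of the words $w_0,\dots,w_K$ has gaps at most $2K-1$. By hypothesis, these words form a stable family of regular stages, and $w_0$ is simple. Lemma 4 therefore applies.

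Suppose that $2m<K-1$. For each $j$, Lemma 6 gives a nonzero $c\in H$ with $(M_{w_j}-M_{w_{j-1}})c=0$. By (8),

$$(\alpha_{w_j}-\alpha_{w_{j-1}})\,c^\top Sc=0.$$

Hence $\alpha_{w_K}=\alpha_{w_0}$. However, $w_K$ is $w_0$ repeated twice, and $\Pi(FG+G)=2\Pi G$. Thus $\alpha_{w_K}=2\alpha_{w_0}$, which contradicts $\alpha_{w_0}\ne0$.

*Part 2.* Suppose that $\mathcal O$ is stable. Then Lemmas 2 and 4 give $M_p=\alpha_pS$ and $\alpha_p\ne0$ on $\mathcal O$. The server argument of Appendix H, applied to an open box in the cone over $\mathcal O$, gives $m\ge K-1$.

So $\mathcal O$ is not stable when $m\le K-2$. For some positive definite quadratic forms in dimension at most three, a product $\Phi_{p'}^{\ell'}\Phi_p^\ell$ has spectral radius greater than one. This product propagates the expected state over one period. The expected state therefore grows exponentially from every initial state outside a proper subspace. ∎

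## REFERENCES

[1] L. Wu, Y. Wang, and T. Shi, "A flexible stochastic multi-agent ADMM method for large-scale distributed optimization," *IEEE Access*, 2022, doi: 10.1109/ACCESS.2021.3120017.

[2] S. Boyd, N. Parikh, E. Chu, B. Peleato, and J. Eckstein, "Distributed optimization and statistical learning via the alternating direction method of multipliers," *Found. Trends Mach. Learn.*, vol. 3, no. 1, 2011.

[3] M. Hong, Z.-Q. Luo, and M. Razaviyayn, "Convergence analysis of alternating direction method of multipliers for a family of nonconvex problems," *SIAM J. Optim.*, vol. 26, no. 1, 2016.

[4] T.-H. Chang, M. Hong, W.-C. Liao, and X. Wang, "Asynchronous distributed ADMM for large-scale optimization, Part I: Algorithm and convergence analysis," arXiv:1509.02597.

[5] F. Iutzeler, P. Bianchi, P. Ciblat, and W. Hachem, "Asynchronous distributed optimization using a randomized alternating direction method of multipliers," in *Proc. IEEE CDC*, 2013.

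[6] P. L. Combettes and J.-C. Pesquet, "Stochastic quasi-Fejér block-coordinate fixed point iterations with random sweeping," *SIAM J. Optim.*, vol. 25, no. 2, 2015.

[7] X. Wu, C. Liu, S. Magnússon, and M. Johansson, "Delay-agnostic asynchronous coordinate update algorithm," arXiv:2305.08535.

[8] Y. T. Chow, T. Wu, and W. Yin, "Cyclic coordinate update algorithms for fixed-point problems: Analysis and applications," arXiv:1611.02456.

[9] P. L. Combettes and J. Eckstein, "Asynchronous block-iterative primal-dual decomposition methods for monotone inclusions," *Math. Program.*, vol. 168, 2018.

[10] J. Zhang and P. Jaillet, "Multi-timescale primal dual hybrid gradient with application to distributed optimization," arXiv:2506.15387.

[11] D. P. Bertsekas and J. N. Tsitsiklis, *Parallel and Distributed Computation: Numerical Methods*. Prentice-Hall, 1989.

[12] K. Mishchenko, F. Iutzeler, and J. Malick, "A distributed flexible delay-tolerant proximal gradient algorithm," *SIAM J. Optim.*, vol. 30, no. 1, 2020.

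[13] E. K. Ryu, "Uniqueness of DRS as the 2 operator resolvent-splitting and impossibility of 3 operator resolvent-splitting," *Math. Program.*, vol. 182, 2020.

[14] Y. Malitsky and M. K. Tam, "Resolvent splitting for sums of monotone operators with minimal lifting," *Math. Program.*, vol. 201, 2023.

[15] M. Morin, S. Banert, and P. Giselsson, "Frugal splitting operators: Representation, minimal lifting, and convergence," arXiv:2206.11177.

[16] K. Bredies, E. Chenchene, and E. Naldi, "Graph and distributed extensions of the Douglas–Rachford method," *SIAM J. Optim.*, vol. 34, 2024.

[17] D. Liberzon, *Switching in Systems and Control*. Birkhäuser, 2003.

[18] P. Giselsson and S. Boyd, "Linear convergence and metric selection for Douglas–Rachford splitting and ADMM," *IEEE Trans. Autom. Control*, vol. 62, no. 2, 2017.

[19] P. Tseng, D. P. Bertsekas, and J. N. Tsitsiklis, "Partially asynchronous, parallel algorithms for network flow and other problems," *SIAM J. Control Optim.*, vol. 28, no. 3, 1990.

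[20] T. Kato, *Perturbation Theory for Linear Operators*, 2nd ed. Springer, 1976.

[21] M. A. Berger and Y. Wang, "Bounded semigroups of matrices," *Linear Algebra Appl.*, vol. 166, 1992.
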